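# CONFIDENCE BANDS IN NONPARAMETRIC REGRESSION WITH DISCOVERY DATA AND UNKNOWN SIZE BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ units are drawn successively, without replacement, from a population of unknown size $N$, with probabilities proportional to an unknown function of a covariate and a response. We show that the order of discovery is enough to remove the bias. Assume that $n/N$ stays away from one and that the biasing function is bounded away from zero, of bounded variation in the response and Lipschitz in the covariate, with known bounds. Then the minimax rate for the population distribution is $N^2/n^{5/2}$, so uniformly consistent estimation is possible exactly when $n/N^{4/5}\to\infty$. For a bounded response, a twice differentiable regression curve and a regular joint distribution, we construct asymptotically honest confidence bands, whose width has the minimax order when $N/n$ has a known fixed bound. If the bias depends on the response alone and an overlap condition holds, the minimax rate for the curve is $(\log n/n)^{2/5}+N^2/n^{5/2}$. In that case, sufficiently undersmoothed Bickel–Rosenblatt bands have exact asymptotic coverage and the same asymptotic width as if the bias were known.

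*Key words and phrases:* Confidence bands, minimax rate, nonparametric regression, size-biased data, successive sampling.

## 1. Introduction

A confidence band indicates which features of an estimated regression curve belong to the population. Classical constructions, such as those of Johnston (1982) and Härdle (1989), rest on a theorem of Bickel and Rosenblatt (1973) and presuppose a representative sample. Cristóbal, Ojeda and Alcalá (2004) obtained such bands when units are observed with probability proportional to the response. They used the reciprocal weighting studied by Cristóbal and Alcalá (2000) and Wu (2000).

These methods require the biasing function. In practice one knows that large units are easier to find, but seldom by how much. Independent observations cannot supply this information, since they might equally be an unbiased sample from another population. One must then settle for bounds (Aronow and Lee (2013), Miratrix *et al.* (2018)) or impose a regression model (Chen *et al.* (2017)).

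The first motivating example in Cristóbal *et al.* (2004) is that of discovery data. Such data have two features which the independent model discards: a unit is found only once, and the order of the findings is recorded. Let $Z_j=(X_j,Y_j)$, $j=1,\dots,N$, be independent with distribution $F$ on $[0,1]\times\mathbb R$. At each step, if $U$ is the set of undiscovered units, the unit $j\in U$ is selected with probability

$$\frac{w(Z_j)}{\sum_{k\in U}w(Z_k)}.\tag{1.1}$$

We observe only the first $n$ selected values $z_i=(x_i,y_i)$, in order. Thus $N$, $F$ and $w$ are all unknown, and neither discovery times nor search effort are available.

The asymptotic theory of (1.1) goes back to Rosén (1972) and Gordon (1983). For known $w$, Andreatta and Kaufman (1986) estimate population characteristics when one of them is given, and Gordon (1993) replaces that information by a comparison of early and late discoveries. Nair and Wang (1989) fit parametric models, Bickel *et al.* (1992) study the nonparametric maximum likelihood estimator of $F$, and Handcock *et al.* (2014) use the order for Bayesian inference on $N$. As far as we know, $w$ is known or parametric throughout this literature. Two ideas from other settings are close to ours. Pollock *et al.* (1985) use three surveys to allow for unequal catchability of two types of animal. Finkelstein *et al.* (1993) fit proportional hazards to right truncated data, which is the structure behind (2.1) below.

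Our main goal is a band for $m(x)=\boldsymbol E[Y\mid X=x]$ when $w$ is unknown and nonparametric. We also determine the cost of not knowing $w$, which is governed by

$$\rho=\frac nN,\qquad \varepsilon_n=\frac1{\rho^2\sqrt n}=\frac{N^2}{n^{5/2}}.\tag{1.2}$$

For a function of one variable, let $|\cdot|_V$ be its supremum norm plus its total variation. For a function of two variables, put

$$\|k\|_V=\sup_x|k(x,\cdot)|_V+\sup_{x\ne x'}\frac{|k(x,\cdot)-k(x',\cdot)|_V}{|x-x'|}.$$

We will use the following conditions.

**A1.** $\rho\le\bar\rho$, $w\ge1$ and $\|w\|_V\le B$, where $\bar\rho<1$ and $B>1$ are known.

**A2.** The kernel $K$ is a symmetric density, twice continuously differentiable on $[-1,1]$ and zero outside $(-1,1)$. The bandwidth satisfies $n^{-1+\eta}\le h\le n^{-\eta}$ for some $\eta>0$.

**A3.** $0\le Y\le M$, and on $[0,1]$ we have $1/M\le f_X\le M$, $\mathbf{Var}[Y\mid X=x]\ge1/M$ and $|m'|,|m''|\le M$.

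**A4.** The measure $f_X(x)F(dy\mid x)$ is an $M$-Lipschitz function of $x$ in total variation norm.

**A5.** $w$ depends only on $y$, the distribution of $Y$ is continuous, and the conditional density of $X$ given $Y$ satisfies $|f(x\mid\cdot)|_V\le M$ for all $x$.

Since (1.1) does not depend on the scale of $w$, A1 is a bound on relative visibility. It allows jumps, does not require monotonicity, and includes length bias on a compact interval of positive responses. Conditions A2–A4 are needed only for regression. Condition A5 is used only where stated; its last part says that the responses at different covariate values overlap.

Section 2 deals with identification and with the estimation of the compensating weights. Section 3 constructs the bands, and Section 4 gives lower bounds. All proofs are in the Appendix. We write $\|\cdot\|$ for the supremum norm and $\delta_n=\sqrt{\log n/(nh)}$. Except in Theorem 2.1, limits and $O_P$ statements hold along every sequence of models satisfying the stated conditions with fixed constants, and hence uniformly.

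## 2. Estimation from discovery data

Give unit $j$ an exponential time $T_j$ with rate $w(Z_j)$, independently across units. By lack of memory, ordering these times produces (1.1); see Gordon (1983). Let $\tau$ be the $(n+1)$-th smallest time, and put $\lambda=\tau w$. Given $\tau$, the discovered units form, apart from their order, an i.i.d. sample from a distribution $P$ proportional to $(1-e^{-\lambda})F$. Given also their values, the times $T/\tau$ are independent with distribution functions $Q(\lambda(z),\cdot)$, where

$$Q(l,t)=\frac{1-e^{-lt}}{1-e^{-l}},\qquad 0\le t\le1,\tag{2.1}$$

and $Q(0,t)=t$. The bias is therefore compensated by the weights $\phi(\lambda(z_i))$, where $\phi(l)=1/(1-e^{-l})$.

The difficulty is that the times are not observed. Nevertheless, it is enough to know in which third of the sample each unit appeared.

**THEOREM 2.1.** *Let $F$ be any distribution, $w>0$ any measurable function, and $\rho\in(0,1)$. For $j=1,2,3$ put $F_j=\rho^{-1}(1-e^{-\tau_jw})F$, with $\tau_j$ chosen so that $F_j$ has mass $j/3$. If $n/N\to\rho$, then for every Borel set $A$,*

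$$n^{-1}\#\{i\le jn/3:z_i\in A\}\to F_j(A)$$

*in probability. The triple $(F_1,F_2,F_3)$ determines $F$. Unless $w$ is $F$-almost surely constant, it also determines $\rho$, and it determines $w$ almost surely up to a factor.*

We now turn this into an estimator. For a function or vector $g$, let $g_i$ be its value at the $i$-th observation and $\bar g=n^{-1}\sum_i g_i$. Put $\Lambda=B\log\{2/(1-\bar\rho)\}$ and $\underline\ell=\inf\ell$. The candidates for $\lambda$, and their normalized weights, are

$$\mathcal L=\{\ell:\ \underline\ell>0,\ \sup\ell\le\Lambda,\ \|\ell\|_V\le B\underline\ell\},\qquad \omega_\ell=\phi(\ell)\big/\overline{\phi(\ell)}.$$

We measure their fit with the seminorm

$$\|g\|_*=\frac1{nb}\sup_{A\in\mathcal A}\Big|\sum_{i:\,z_i\in A}g_i\Big|,$$

which we use in three versions, each with its own noise level $r_n$:

| Version | $\mathcal A$ | $b$ | $r_n$ |
|---|---|---|---|
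| global | all rectangles $I\times I'$ | $1$ | $n^{-1/2}$ |
| local | rectangles with $I$ of length at most $h$ | $h$ | $\delta_n$ |
| marginal | strips $[0,1]\times I'$ | $1$ | $n^{-1/2}$ |

The marginal version is used under A5, and there $\mathcal L$ is restricted to functions of $y$.

Let $\xi_j$ be the vector with entries $\mathbf 1\{i\le jn/3\}$, and define

$$D(\ell)=\max_{j=1,2}\ \min_{0\le t\le1}\|\xi_j-Q(\ell,t)\|_*,\qquad J(\ell)=\frac{D(\ell)+r_n}{\underline\ell}.\tag{2.2}$$

The estimator $\hat\ell$ is any element of $\mathcal L$ with $J(\hat\ell)\le2\inf J$. (For a nonmeasurable choice, read error probabilities as outer probabilities.) Among candidates that fit equally well, the denominator favors those describing a more depleted population. This makes a prior upper bound on $N$ unnecessary.

Let

$$\hat F(x,y)=\frac1n\sum_{i=1}^n\omega_{\hat\ell}(z_i)\mathbf 1\{x_i\le x,\ y_i\le y\},\qquad \hat N=\sum_{i=1}^n\phi(\hat\ell(z_i)).$$

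Let $\Gamma_w=\sup_A|\int_A(w-\boldsymbol Ew)\,dF|$, the supremum being over rectangles. It vanishes only when there is no bias.

**THEOREM 2.2.** *Under* A1, *the global version satisfies*

$$\|\hat F-F\|=O_P(\varepsilon_n).$$

*If also $\sqrt n\,\Gamma_w\to\infty$, then $\hat N/N-1=O_P(\varepsilon_n/\Gamma_w)$.*

For a fixed sampling fraction, $F$ is thus estimated at the rate $n^{-1/2}$. The first bound does not involve $\Gamma_w$. As $w$ approaches a constant, $N$ becomes impossible to estimate, but its influence on the normalized weights disappears at the same speed. Proposition A.3 establishes this cancellation.

When A5 holds and $w$ is nondecreasing, the marginal version is easy to compute. Let $\hat a$ be the nondecreasing least squares regression of $\xi_1$ on the $y_i$, extended as a step function. For $0<r\le\Lambda$ and $0<s<1$, let $\ell_{r,s}(y)$ be the solution $l\in[-\infty,\infty]$ of $Q(l,s)=\hat a(y)$, truncated to the interval

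$$[\,r,\ \min\{(B+1)r/2,\Lambda\}\,].$$

By Proposition A.5, it suffices to minimize $J$ over this two-parameter family.

## 3. Construction of the confidence bands

Write $K_i(x)=K((x_i-x)/h)$. For $\ell\in\mathcal L$, let $\hat m_\ell(x)=\sum_iW_i(x)y_i$ be the value of $\beta_0$ at the minimum of

$$\sum_{i=1}^n\{y_i-\beta_0-\beta_1(x_i-x)\}^2\,\omega_\ell(z_i)K_i(x).$$

Its variance is estimated by

$$\hat\sigma_\ell^2(x)=\frac{\sum_i\omega_\ell(z_i)^2K_i(x)^2\{y_i-\hat m_\ell(x_i)\}^2}{\{\sum_i\omega_\ell(z_i)K_i(x)\}^2}.$$

With $R(g)=\int g^2$, we use the same critical value as Cristóbal *et al.* (2004):

$$L_h^\alpha=\sqrt{-2\log h}+\frac1{\sqrt{-2\log h}}\left\{\log\left(\frac1{2\pi}\sqrt{\frac{R(K')}{R(K)}}\right)-\log\frac{-\log(1-\alpha)}2\right\}.$$

Consider first a general $w(x,y)$, with the local version. Let $\bar N\le\infty$ be an upper bound for $N$, and let $\nu$ be the largest number of $x_i$ in an interval of length $h$. Put

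$$d_n=\frac{\sqrt{3\nu\log n}+1}{nh},\qquad \mathcal C=\Big\{\ell\in\mathcal L:\ D(\ell)\le d_n,\ \underline\ell\ge\frac n{2B\bar N}\Big\}.$$

Taking the bound $M$ on $|m''|$ as known, we allow for the smoothing bias in the manner of Knafl *et al.* (1985), through $b_\ell(x)=\frac M2\sum_i|W_i(x)|(x_i-x)^2$. The band $\mathcal B(x)$ is the convex hull of the intervals

$$\hat m_\ell(x)\pm\{L_h^\alpha\hat\sigma_\ell(x)+b_\ell(x)\},\qquad \ell\in\mathcal C.$$

**THEOREM 3.1.** *Assume* A1–A4 *and use the local version. Then*

$$\|\hat m_{\hat\ell}-m\|=O_P(h^2+\delta_n/\rho^2).$$

*If $N\le\bar N$, then*

$$\liminf_{n\to\infty}\boldsymbol P\{m(x)\in\mathcal B(x)\ \ \forall x\in[h,1-h]\}\ge1-\alpha,$$

*and the maximal width of the band is $O_P(h^2+\delta_nN\bar N/n^2)$. If moreover $\delta_n/\rho^2=o(\Gamma_w)$, the width is $O_P(h^2+\delta_n/\rho^2)$, even when $\bar N=\infty$.*

If $\bar N=O(n)$, the choice $h=(\log n/n)^{1/5}$ gives the width $(\log n/n)^{2/5}$. This is the optimal order even for unbiased data.

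More generally, suppose that $\bar N=O(N)$ and $n\ge N^a$ for some $a>4/5$. Then $h\asymp(\varepsilon_n^2\log n)^{1/5}$ gives the width $(\varepsilon_n^2\log n)^{2/5}$.

When the bias depends only on the response, information on $w$ can be pooled over the covariate. A single set of estimated weights then suffices.

**THEOREM 3.2.** *Assume* A1–A5 *and use the marginal version. Then*

$$\|\hat m_{\hat\ell}-m\|=O_P(h^2+\delta_n+\varepsilon_n).$$

*If also $nh^5\log n\to0$ and $h\log n/\rho^4\to0$, then*

$$\lim_{n\to\infty}\boldsymbol P\{|\hat m_{\hat\ell}(x)-m(x)|\le L_h^\alpha\hat\sigma_{\hat\ell}(x)\ \ \forall x\in[h,1-h]\}=1-\alpha,$$

*and $\hat\sigma_{\hat\ell}/\hat\sigma_\lambda\to1$ in probability, uniformly on $[h,1-h]$.*

For a sampling fraction bounded away from zero, every bandwidth $n^{-\eta'}$ with $1/5<\eta'<1$ is admissible. The conditions can also be met whenever $n\ge N^a$ with $a>4/5$. For instance, $h\asymp\min(n^{-1/5},\rho^4)/\log^2n$, which requires the order of magnitude of $N$, gives a width of order $(n^{-2/5}+\varepsilon_n)\log^{3/2}n$.

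## 4. Optimality of the rates

Although (2.2) uses only the three thirds of the sample, the full order cannot improve the rate $\varepsilon_n$. Neither can knowledge of $N$ within a factor of two.

**THEOREM 4.1.** *Let $M>12$ and $a<1/2$. There is $c>0$ such that the following holds for all large $n$ and all integers $N_0\ge n/\bar\rho$. Put $\varepsilon=\min(1,N_0^2/n^{5/2})$. In each case below, and for every estimator, the stated error occurs with probability at least $a$ under some model satisfying* A1, A3, A4 *and $N_0\le N\le2N_0$.*

(i) *An error of at least $c\varepsilon$ for $F$ in supremum norm, and likewise a relative error of at least $c\varepsilon$ for $N$. The model can be chosen to satisfy* A5 *and $\Gamma_w\ge c$.*

(ii) *An error of at least $c\{(\log n/n)^{2/5}+\varepsilon\}$ for $m$ in supremum norm, with a model satisfying* A5.

(iii) *An error of at least $c\{(\log n/n)^{2/5}+\varepsilon^{4/5}\}$ for $m$ in supremum norm, if* A5 *is not imposed.*

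Applied to the center of a band, (ii) and (iii) bound the worst-case width of every honest band with $\alpha<1/2$.

Under A5 there are therefore three regimes:

- If $n=O(N^{4/5})$, uniformly consistent estimation is impossible.
- Above this threshold, the minimax rate for $m$ is $(\log n/n)^{2/5}+N^2/n^{5/2}$.
- Once $n\ge N^{20/21}$, this is the rate of Stone (1982) for unbiased data.

The exponent $4/5$ has an informal explanation. The drift of the observations along the sequence, of order $\rho$, reveals $w$ only up to an affine transformation. The additive constant first appears in the curvature of that drift, which has order $\rho^2$ and must exceed the noise $n^{-1/2}$.

Without A5, our upper and lower bounds for $m$ agree when $\rho$ is bounded away from zero. When $\rho\to0$ and $n\ge N^a$ with $a>4/5$, they may differ by a factor $(\log n)^{2/5}$. We have not optimized constants, and we make no claim about performance at moderate sample sizes.

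## Appendix

Positive constants $c,C$ depend only on those in the conditions and on $K$. In the marginal version, all multipliers of $\|\cdot\|_*$ below are functions of $y$.

### A.1 *Deterministic results and identification*

**PROPOSITION A.1.** (i) *For a finite signed measure $\mu$ and a rectangle $A$,*

$$\Big|\int_Ak\,d\mu\Big|\le\|k\|_V\sup_{A'\subset A}|\mu(A')|,$$

*where $A'$ runs over rectangles. Moreover, $\|gk\|_*\le\|g\|_*\|k\|_V$ and $|\bar g|\le2\|g\|_*$.*

(ii) *Let $g,k$ take values in an interval $I$, with $\|g\|_V,\|k\|_V\le r$. For smooth $\Phi$, put $[\Phi]=\sum_{j=0}^2r^j\sup_I|\Phi^{(j)}|$. Then*

$$\|\Phi(g)\|_V\le[\Phi],\qquad\|\Phi(g)-\Phi(k)\|_*\le[\Phi']\,\|g-k\|_*.$$

PROOF OF PROPOSITION A.1. For a step function of $y$, the first bound is summation by parts, and it involves only rectangles with the same horizontal side as $A$. It extends to functions of $y$ of bounded variation by uniform approximation. A general $k$ is the uniform limit, over grids $0=u_0<u_1<\cdots$, of

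$$k(0,y)+\sum_j\{k(u_j,y)-k(u_{j-1},y)\}\mathbf 1\{x\ge u_j\},$$

and we apply the bound to each term. The multiplier inequality is the case $\mu=\sum_i g_i\delta_{z_i}$. The bound on $\bar g$ follows by splitting $[0,1]$ into at most $2/b$ intervals.

For (ii), use the identity

$$\Phi(g)-\Phi(k)=(g-k)\int_0^1\Phi'(k+u(g-k))\,du.$$

Applied to the sections $g(x,\cdot)$ and $g(x',\cdot)$, it gives the first bound, because $|\cdot|_V$ is submultiplicative. The second bound then follows from (i). □

The function $Q$ is smooth on $\mathbb R\times[0,1]$, with $\partial_tQ>0$. Direct differentiation gives

$$\beta(l,t):=\frac{\partial_lQ}{\partial_tQ}=\frac1l\Big(t-\frac{e^{lt}-1}{e^l-1}\Big)=\frac l{e^l-1}\int_0^1G(t,u)e^{lu}\,du,\tag{A.1}$$

where $G(t,u)=\min(t,u)-tu$, and values at $l=0$ are taken by continuity. The last equality holds because both sides vanish at $t=0,1$ and have the same second derivative in $t$. In particular, $Q(\cdot,t)$ is an increasing diffeomorphism from $\mathbb R$ onto $(0,1)$ for $0<t<1$.

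Given $0<t_1<t_2<1$, we can thus define smooth functions $\psi(l,s)\in\mathbb R$ and $\sigma(l,s)\in(s,1)$, for $0<s<1$, by

$$Q(\psi,s)=Q(l,t_1),\qquad Q(\psi,\sigma)=Q(l,t_2).\tag{A.2}$$

Note that $\psi(l,t_1)=l$ and $\sigma(l,t_1)=t_2$.

**PROPOSITION A.2.** *For $s\ne t_1$, the ratio $\partial_l\sigma(l,s)/(s-t_1)$ is positive. It is bounded away from zero when $(l,s,t_1,t_2)$ ranges over a compact subset of its domain.*

PROOF OF PROPOSITION A.2. Differentiating (A.2) gives $\partial_l\psi>0$, $\partial_s\psi=-1/\beta(\psi,s)$ and

$$\partial_s\sigma=H(\psi,s,\sigma),\qquad H(\psi,s,\sigma)=\frac{\beta(\psi,\sigma)}{\beta(\psi,s)}.$$

By (A.1), $\partial_\psi\log H$ is the difference between the means of the densities proportional to $G(\sigma,u)e^{\psi u}$ and $G(s,u)e^{\psi u}$. The ratio $G(\sigma,u)/G(s,u)$ is constant on $(0,s]$, strictly increasing on $[s,\sigma]$, and constant on $[\sigma,1)$. Hence $\partial_\psi H>0$.

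The function $g(s)=\partial_l\sigma(l,s)$ solves $g'=(\partial_\sigma H)g+\partial_\psi H\,\partial_l\psi$, with $g(t_1)=0$. Therefore

$$g(s)=\int_{t_1}^s\exp\Big(\int_u^s\partial_\sigma H\Big)\,(\partial_\psi H\,\partial_l\psi)(u)\,du.$$

The integrand is positive and jointly continuous, which proves both assertions. □

PROOF OF THEOREM 2.1. The $\lfloor jn/3\rfloor$-th smallest time converges in probability to $\tau_j$. The limit follows from the law of large numbers for the pairs $(Z,T)$.

Put $\lambda=\tau_3w$ and $t_j=\tau_j/\tau_3$. Let $\ell$ and $s_j$ be the corresponding quantities in a second model with the same triple. Then, almost everywhere,

$$dF_j/dF_3=Q(\lambda,t_j)=Q(\ell,s_j),\qquad j=1,2.$$

Hence $\ell=\psi(\lambda,s_1)$ and $\sigma(\lambda,s_1)=s_2$. If $s_1\ne t_1$, Proposition A.2 forces $\lambda$, and so $\ell$, to be constant, and both population distributions equal $F_3$. If $s_1=t_1$, then $\ell=\lambda$, and $F=\rho\,\phi(\lambda)F_3$ determines both $F$ and $\rho$. □

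The next result is the quantitative form of this argument.

**PROPOSITION A.3.** *Suppose that $\|1\|_*\le C$. Let $\lambda,\ell$ be any two elements of $\mathcal L$, and put $d=D(\lambda)+D(\ell)+1/n$ and $\Delta=\bar\ell-\bar\lambda$. Then*

$$\|\ell-\lambda-\Delta\|_*\le Cd,\qquad|\Delta|\,\|\lambda-\bar\lambda\|_*\le Cd,\tag{A.3}$$

$$\|\omega_\ell-\omega_\lambda\|_*\le\frac{Cd}{\underline\lambda\,\underline\ell},\qquad\|\lambda-\bar\lambda\|_*\left|\frac{\overline{\phi(\ell)}}{\overline{\phi(\lambda)}}-1\right|\le\frac{Cd}{\underline\ell}.\tag{A.4}$$

PROOF OF PROPOSITION A.3. *Step 1.* Define $t_j,s_j$ by $\overline{Q(\lambda,t_j)}=\overline{Q(\ell,s_j)}=j/3$. For $0\le l\le\Lambda$ we have $e^{-\Lambda}\le\partial_tQ\le e^\Lambda$. Thus $t_1$, $t_2-t_1$ and $1-t_2$ are at least $e^{-\Lambda}/3$, and likewise for the $s_j$. All arguments in Steps 2 and 3 consequently lie in fixed compact sets.

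If $t$ attains the $j$-th minimum in $D(\ell)$, then $|\overline{Q(\ell,t)}-j/3|\le2D(\ell)+1/n$. Hence $|t-s_j|\le C(D(\ell)+1/n)$, and

$$\|\xi_j-Q(\ell,s_j)\|_*\le C(D(\ell)+1/n).\tag{A.5}$$

The same holds for $\lambda$, so $\|Q(\ell,s_j)-Q(\lambda,t_j)\|_*\le Cd$ for $j=1,2$.

*Step 2.* Abbreviate $\psi(l)=\psi(l,s_1)$ and $\sigma(l)=\sigma(l,s_1)$. Proposition A.1(ii), applied to the inverse of $Q(\cdot,s_1)$, gives

$$\|\ell-\psi(\lambda)\|_*\le Cd.\tag{A.6}$$

Applying $Q(\cdot,s_2)$, and using Step 1 with $j=2$, we obtain

$$\|Q(\psi(\lambda),\sigma(\lambda))-Q(\psi(\lambda),s_2)\|_*\le Cd.$$

This difference equals $(\sigma(\lambda)-s_2)q(\lambda)$, where $q(l)$ is an average of $\partial_tQ(\psi(l),\cdot)$. The function $q$ is bounded away from zero and has bounded derivatives. Multiplication by $1/q(\lambda)$ therefore yields $\|\sigma(\lambda)-s_2\|_*\le Cd$.

Suppose that $s_1\ne t_1$. Choose $l_0\in[0,\Lambda]$ with $\sigma(l_0)=\overline{\sigma(\lambda)}$, and put

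$$u(l)=\frac{\sigma(l)-\sigma(l_0)}{s_1-t_1}.$$

Then $\|u(\lambda)\|_*\le Cd/|s_1-t_1|$. Proposition A.2 gives $u'\ge c$. The first three derivatives of $u$ are bounded, since those of $\sigma(\cdot,s)$ vanish at $s=t_1$. We may thus apply Proposition A.1(ii) to $u^{-1}$, obtaining $\|\lambda-l_0\|_*\le Cd/|s_1-t_1|$. After centering,

$$|s_1-t_1|\,\|\lambda-\bar\lambda\|_*\le Cd,\tag{A.7}$$

which is trivial if $s_1=t_1$.

*Step 3.* The function $\Phi(l)=\psi(l)-l$ and its first three derivatives are bounded by $C|s_1-t_1|$. By (A.7), $\|\Phi(\lambda)-\Phi(\bar\lambda)\|_*\le Cd$. Together with (A.6), this gives $\|\ell-\lambda-\Phi(\bar\lambda)\|_*\le Cd$. Averaging shows that $|\Delta-\Phi(\bar\lambda)|\le Cd$. In particular $|\Delta|\le C(d+|s_1-t_1|)$, and (A.3) follows.

*Step 4.* We prove the two symmetric bounds

$$\|\omega_\ell-\omega_\lambda\|_*\le\frac{Cd}{\bar\lambda\,\bar\ell},\qquad\Big|1\big/\overline{\phi(\ell)}-1\big/\overline{\phi(\lambda)}\Big|\le C(d+|\Delta|).\tag{A.8}$$

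Since (A.3) holds for either ordering of the pair, we may assume that $\Delta\ge0$. On $(0,B\Lambda]$ we have $\phi(l)\ge1/l$ and $|\phi^{(j)}(l)|\le Cl^{-j-1}$ for $j\le3$.

Each of the functions $g=\ell$ and $g=\lambda+u$, $0\le u\le\Delta$, takes values in $[\bar g/B,B\bar g]$ and has $\|g\|_V\le B\bar g$. Hence $\overline{\phi(g)}\asymp1/\bar g$ and $\|\omega_g\|_V\le C$. By (A.3) and Proposition A.1,

$$\|\phi(\ell)-\phi(\lambda+\Delta)\|_*\le Cd/\bar\ell^{\,2}.$$

Replacing $\ell$ by $\lambda+\Delta$ therefore changes $\omega_\ell$ by at most $Cd/\bar\ell$ in seminorm, and changes $1/\overline{\phi(\ell)}$ by at most $Cd$.

Now let $g=\lambda+u$ and $\chi=\phi(g)-\phi(\bar g)$. Since $\phi'=\phi(1-\phi)$,

$$\partial_u\omega_g=\omega_g\,(\overline{\omega_g\chi}-\chi),\qquad\|\partial_u\omega_g\|_*\le C\|\chi\|_*\le\frac{C\|\lambda-\bar\lambda\|_*}{(\bar\lambda+u)^2}.$$

The integral of this bound over $[0,\Delta]$ is $C\Delta\|\lambda-\bar\lambda\|_*/(\bar\lambda\bar\ell)$, which is at most $Cd/(\bar\lambda\bar\ell)$ by (A.3). Also, $|\partial_u(1/\overline{\phi(g)})|\le C$. This proves (A.8), and with it the first part of (A.4).

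For the second part, multiply the second bound in (A.8) by $\overline{\phi(\ell)}\,\|\lambda-\bar\lambda\|_*$ and use (A.3). □

### A.2 *Convergence of the estimated weights*

We return to $\lambda=\tau w$, and put $p=\int(1-e^{-\lambda})\,dF$. This is the $(n+1)$-th order statistic of $N$ uniform variables, so $p/\rho=1+O_P(n^{-1/2})$ by Chebyshev's inequality. Since $1-e^{-\tau}\le p\le B\tau$, with probability tending to one

$$\rho/(2B)\le\tau\le\Lambda/B.\tag{A.9}$$

In that case $\lambda\in\mathcal L$ and $\underline\lambda\ge\tau$. Here and in Section A.3 we condition on any such $\tau$; the bounds are uniform in it.

The function $v=p\,\phi(\lambda)$ satisfies $v\,dP=dF$ and $\omega_\lambda=v/\bar v$. Both $v$ and every $\omega_\ell$ have bounded $V$-norm. They take values in $[1/B,B]$, because $\phi(l)$ decreases and $l\phi(l)$ increases.

We also write $P$ for the law of $(Z,T/\tau)$, and $P_n$ for its empirical measure. Let $\kappa_n$ be the supremum of $|P_n-P|$ over three-dimensional boxes. By Kiefer (1961), $\kappa_n=O_P(n^{-1/2})$ uniformly over all distributions. Proposition A.1 gives $|\bar v-1|\le C\kappa_n$.

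**PROPOSITION A.4.** *In the global and marginal versions, $D(\lambda)\le C\kappa_n$. In the local version, under* A2 *and* A3, *with probability tending to one we have $\|1\|_*\le C$ and $D(\lambda)\le d_n\le C\delta_n$.*

PROOF OF PROPOSITION A.4. Each $\xi_j$ equals $\mathbf 1\{T/\tau\le t\}$ for some $t$. Thus

$$D(\lambda)\le\sup_t\|\mathbf 1\{T/\tau\le t\}-Q(\lambda,t)\|_*.$$

The functions $\mathbf 1_A\mathbf 1\{T/\tau\le t\}$ and $\mathbf 1_AQ(\lambda,t)$ have the same $P$-integral, and $\|Q(\lambda,t)\|_V\le C$. The first assertion follows from Proposition A.1(i) with $\mu=P_n-P$.

For the local version, condition on the unordered sample values. The admissible rectangles cut out at most $n^4$ nonempty subsets, each with at most $\nu$ elements. For each subset, consider the at most $n$ interior values of $t$ at which $\sum Q(\lambda(z_i),t)$ is an integer.

At each such value, Hoeffding's inequality bounds the probability of a deviation exceeding $\sqrt{3\nu\log n}$ by $2n^{-6}$. By monotonicity, the deviations at other values of $t$ are larger by at most one. So $D(\lambda)\le d_n$ with probability at least $1-2/n$.

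Finally, $X$ has a bounded density under $P$, and Bernstein's inequality gives $\nu\le Cnh$ with probability tending to one. □

Put $U=D(\lambda)/r_n$, so that $U=O_P(1)$. Any $\hat\ell\in\mathcal L$ with $J(\hat\ell)\le CJ(\lambda)$ satisfies

$$D(\lambda)+D(\hat\ell)+1/n\le(1+U)\,\underline{\hat\ell}\,J(\hat\ell)\le C(1+U)^2r_n\,\underline{\hat\ell}/\underline\lambda.\tag{A.10}$$

The factor $\underline{\hat\ell}$ cancels in (A.4). Using (A.9), we obtain in all three versions

$$\|\omega_{\hat\ell}-v\|_*=O_P(r_n/\rho^2).\tag{A.11}$$

PROOF OF THEOREM 2.2. By Proposition A.1, $\|\hat F-F\|\le\|\omega_{\hat\ell}-v\|_*+C\kappa_n$, and (A.11) gives the first assertion. Next,

$$\Gamma_w\le2\sup_A\Big|\int_A(w-\bar w)\,v\,dP\Big|\le C\big(\|\lambda-\bar\lambda\|_*/\tau+\kappa_n\big).\tag{A.12}$$

If $\sqrt n\,\Gamma_w\to\infty$, then $\|\lambda-\bar\lambda\|_*\ge c\tau\Gamma_w$ with probability tending to one. Now (A.4) and (A.10) give

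$$\hat N\big/\big(n\overline{\phi(\lambda)}\big)=1+O_P(\varepsilon_n/\Gamma_w).$$

Finally, $n\overline{\phi(\lambda)}=n\bar v/p=N(1+O_P(n^{-1/2}))$. □

Inequality (A.12) also holds in the local version, since the global seminorm is at most twice the local one.

**PROPOSITION A.5.** *Under* A5, *with $w$ nondecreasing, every $\ell_{r,s}$ belongs to $\mathcal L$, and $\inf_{r,s}J(\ell_{r,s})\le CJ(\lambda)$ in the marginal version. Hence* (A.11) *holds for the two-parameter estimator.*

PROOF OF PROPOSITION A.5. A positive monotone function satisfies $|\ell|_V=2\sup\ell-\inf\ell$. This proves membership. It also shows that the truncation interval for $r=\underline\lambda$ contains the range of $\lambda$.

Take this $r$, and put $s=t_1$, $a=Q(\lambda,t_1)$ and $d_0=\|\xi_1-a\|_*$. By (A.5), $d_0\le C(D(\lambda)+1/n)$.

In the order of the $y_i$, the partial sums of $\hat a$ form the greatest convex minorant of those of $\xi_1$, while those of $a$ are convex. Hence $\|\hat a-a\|_*\le2d_0$; this is the lemma of Marshall (1970).

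Truncation changes $\hat a$ on at most two intervals. On each of them $a-\hat a$ has constant sign and dominates the change. So $\|Q(\ell_{r,s},s)-a\|_*\le6d_0$. Proposition A.1 now gives $\|\ell_{r,s}-\lambda\|_*\le Cd_0$ and $D(\ell_{r,s})\le D(\lambda)+Cd_0$. Since $\inf\ell_{r,s}\ge\underline\lambda$, the result follows. □

### A.3 *The error process*

Let $k$ range over the four functions $K(t)$, $tK(t)$, $t^2K(t)$ and $K(t)^2$. For $j=0,1,2$ and $q=1,2$, define

$$k_{x,j}(u,y)=\frac1hk\Big(\frac{u-x}h\Big)(y-m(u))^j,\qquad\Xi(\ell)=\max_{k,j,q}\sup_x\big|P_n\{k_{x,j}(\omega_\ell^q-v^q)\}\big|.$$

The functions $k_{x,j}v^q$ are bounded by $C/h$ and have variance at most $C/h$. They are Lipschitz in $x$ with constant $C/h^2$. Bernstein's inequality on a grid of mesh $n^{-2}$ shows that, with probability tending to one,

$$\sup_x|(P_n-P)(k_{x,j}v^q)|\le C\delta_n.\tag{A.13}$$

We work on this event and on $\{\nu\le Cnh\}$. There $\Xi(\ell)\le C$ for all $\ell$, and $\Xi(\lambda)\le C\kappa_n$.

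**PROPOSITION A.6.** *With probability tending to one, the following holds simultaneously for $\ell\in\mathcal L$. In the local version, $\Xi(\ell)\le C\|\omega_\ell-v\|_*$. In the marginal version, under* A5,

$$\Xi(\ell)\le C(e+\delta_ne^{1/4}+\delta_n^2),\qquad e=\|\omega_\ell-v\|_*+\kappa_n.$$

PROOF OF PROPOSITION A.6. Put $g=\omega_\ell^q-v^q$. In the local version, Proposition A.1 gives $\|g\,(y-m)^j\|_*\le C\|\omega_\ell-v\|_*$. Summation by parts in the covariate over $[x-h,x+h]$ proves the claim.

In the marginal version, $P(du,dy)=f(u\mid y)\,du\,P_Y(dy)$ and $|g|_V\le C$. Moreover, $|\int_Ig\,dP_Y|\le Ce$ for every interval $I$. Summation by parts in $y$ and A5 give $|P(k_{x,j}g)|\le Ce$.

To treat $P_n-P$, we first show that with probability tending to one, for all $x$ and all intervals $I$,

$$|(P_n-P)(k_{x,j}\mathbf 1\{y\in I\})|\le C\big(\delta_n\sqrt{P_Y(I)}+\delta_n^2\big).\tag{A.14}$$

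The variance is at most $CP_Y(I)/h$. Bernstein's inequality therefore gives (A.14) on the grid for $x$ and for intervals whose endpoints are $i/n$-quantiles of $P_Y$. With probability tending to one, each quantile cell contains at most $C\log n$ observations. Passing to all $x$ and $I$ then costs at most $C\delta_n^2$.

Now split the line into $n_0=\lceil e^{-1/2}\rceil$ intervals of equal $P_Y$-mass. On each one, $\sup|g|$ is at most $Cen_0$ plus the variation of $g$ there. The norms $|\cdot|_V$ of the restrictions of $g$ thus sum to at most $Cen_0^2+C\le C$. Summation by parts on each interval, with (A.14), gives

$$|(P_n-P)(k_{x,j}g)|\le C(\delta_nn_0^{-1/2}+\delta_n^2).\qquad\square$$

Define the error process and its variance function by

$$E_\ell(x)=\sum_iW_i(x)\{y_i-m(x_i)\},\qquad S(x)=f_X(x)\,\boldsymbol E[v(x,Y)(Y-m(x))^2\mid X=x].$$

By A3 and A4, $S$ and $f_X$ are Lipschitz and bounded away from zero. Local linear weights reproduce affine functions, so $|\hat m_\ell-m-E_\ell|\le b_\ell$.

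**PROPOSITION A.7.** *With probability tending to one, uniformly in $\ell\in\mathcal L$, we have $\|b_\ell\|\le Ch^2$ and $\|E_\ell\|\le C(\delta_n+\Xi(\ell))$. Moreover, uniformly on $[h,1-h]$,*

$$E_\ell(x)=\frac{P_n(K_{x,1}v)}{f_X(x)}+O(h\delta_n+\delta_n^2+\Xi(\ell)),$$

$$nh\,\hat\sigma_\ell^2(x)=\frac{R(K)S(x)}{f_X(x)^2}+O(h+\delta_n+\Xi(\ell)).$$

PROOF OF PROPOSITION A.7. With $t=(u-x)/h$, the quantity $E_\ell(x)$ is the first coordinate of $\mathbf S^{-1}\mathbf r$, where

$$\mathbf S=P_n\{h^{-1}K(t)(1,t)^\top(1,t)\,\omega_\ell\},\qquad\mathbf r=P_n\{h^{-1}K(t)(1,t)^\top(y-m(u))\,\omega_\ell\}.$$

Let $\mathbf S_v,\mathbf r_v$ be the same quantities with $v$ in place of $\omega_\ell$. Since $v\,dP=dF$, the vector $\mathbf r_v$ has mean zero. The mean of $\mathbf S_v$ is uniformly positive definite, as at least half of the window lies in $[0,1]$.

By (A.13) and $\omega_\ell\ge v/B^2$, the inverse of $\mathbf S$ is bounded. Hence $\sum_i|W_i|\le C$ and $b_\ell\le Ch^2$. Also, $\mathbf r=\mathbf r_v+O(\Xi)$ and $\mathbf r_v=O(\delta_n)$. On $[h,1-h]$,

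$$\mathbf S=f_X(x)\,\mathrm{diag}\Big(1,\int t^2K\Big)+O(h+\delta_n+\Xi).$$

These facts give the assertions on $E_\ell$.

For the variance, replace $\hat m_\ell(x_i)$ by $m(x_i)$ and $\omega_\ell$ by $v$, at a cost of $O(h^2+\delta_n+\Xi)$. Then use (A.13) and $P\{(K^2)_{x,2}v^2\}=R(K)S(x)+O(h)$. □

We use two published results. First, let $W$ be a Brownian motion and

$$Z^*(x)=(hR(K))^{-1/2}\int K\Big(\frac{u-x}h\Big)dW(u).$$

Theorem A1 of Bickel and Rosenblatt (1973), in its two-sided form, gives for every $\alpha\in(0,1)$

$$\boldsymbol P\Big\{\sup_{[h,1-h]}|Z^*|\le L_h^\alpha\Big\}\to1-\alpha.$$

Since $\alpha$ is arbitrary, shifts of size $o(1/\sqrt{\log n})$ do not affect this limit.

Second, take $n$ i.i.d. centered vectors in $\mathbb R^d$ whose coordinates are bounded by $b\ge1$ and have variances in $[1/2,2]$. By Proposition 2.1 of Chernozhukov *et al.* (2017), their normalized sum and the centered Gaussian vector with the same covariance give probabilities to any rectangle that differ by at most $C\{b^2\log^7(dn)/n\}^{1/6}$.

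**PROPOSITION A.8.** *If $\ell\in\mathcal L$, possibly random, satisfies $\Xi(\ell)=o_P((nh\log n)^{-1/2})$, and $a_n=o_P(1/\sqrt{\log n})$, then*

$$\boldsymbol P\Big\{\sup_{[h,1-h]}|E_\ell|/\hat\sigma_\ell\le L_h^\alpha+a_n\Big\}\to1-\alpha.$$

PROOF OF PROPOSITION A.8. By Proposition A.7 and (A.13), the supremum differs by $o_P(1/\sqrt{\log n})$ from that of $|Z_n|$, where

$$Z_n(x)=\sqrt{\frac{nh}{R(K)S(x)}}\;P_n(K_{x,1}v).$$

Restricting $Z_n$ to a grid of mesh $n^{-3}$ costs $O(1/n)$. On the grid, it is a normalized sum of i.i.d. centered vectors with coordinates bounded by $C/\sqrt h$ and variances $1+O(h)$. Since $\log^7n/(nh)\to0$, we may replace it by the Gaussian vector with the same covariance,

$$(hR(K)S(x))^{-1/2}\int K\Big(\frac{u-x}h\Big)\sqrt{S(u)}\,dW(u).$$

Its difference from $Z^*(x)$ is Gaussian with variance $O(h^2)$, and hence is $O_P(h\sqrt{\log n})$ uniformly on the grid.

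Finally, $Z^*(x)=-(hR(K))^{-1/2}\int K'(t)W(x+th)\,dt$. The Hölder continuity of $W$ shows that passing from the grid back to the interval costs $O_P(h^{-1/2}n^{-1})$. □

PROOF OF THEOREM 3.1. The rate follows from (A.11) and Propositions A.6 and A.7.

By (A.9) and Proposition A.4, $\lambda\in\mathcal C$ with probability tending to one. Proposition A.8 applies to $\lambda$, because $\Xi(\lambda)=O_P(n^{-1/2})$. The intervals for $\ell=\lambda$ therefore already give the stated coverage.

For every $\ell\in\mathcal C$, Proposition A.3 applies with $d\le C\delta_n$. Hence

$$\Xi(\ell)\le C\delta_n/(\rho\,\underline\ell)+C\kappa_n.$$

By Proposition A.7, the intervals for $\ell$ lie within $C(h^2+\delta_n+\Xi(\ell))$ of $m$. The constraint $\underline\ell\ge n/(2B\bar N)$ gives the first bound on the width.

If $\delta_n/\rho^2=o(\Gamma_w)$, then (A.3) and (A.12) give $|\bar\ell-\bar\lambda|\le C\delta_n/(\tau\Gamma_w)=o(\tau)$, uniformly over $\mathcal C$, with probability tending to one. Thus $\underline\ell\ge\bar\ell/B\ge c\rho$, which gives the second bound. □

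PROOF OF THEOREM 3.2. By (A.11), Proposition A.6 applies to $\hat\ell$ with $e=O_P(\varepsilon_n)$, and always $e\le C$. The rate follows from Proposition A.7.

Under the additional conditions,

$$\varepsilon_n\sqrt{nh\log n}=(h\log n/\rho^4)^{1/2}\to0.$$

By A2, $\varepsilon_n$ and $\delta_n$ are then polynomially small, so $(\delta_n\varepsilon_n^{1/4}+\delta_n^2)\sqrt{nh\log n}\to0$ as well. Proposition A.8 thus applies to $\hat\ell$. The smoothing bias is absorbed in $a_n$, since $h^2\sqrt{nh\log n}\to0$. The last assertion follows from the variance expansion for $\hat\ell$ and for $\lambda$. □

### A.4 *Lower bounds*

Let $P_0$ be the uniform distribution on $[0,1]^2$, and let $u$ be a measurable function with values in $[0,1]$. For $0<\gamma\le1$, put

$$w_\gamma=1+\gamma u,\qquad F_\gamma\propto P_0/w_\gamma,\qquad g(\gamma)=\int\frac\gamma{w_\gamma}\,dP_0.$$

Then $1/4\le g'\le1$. Given $\gamma\le1/5$ and $0<\theta\le1$ with $\theta N$ an integer, define a second model by

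$$\tilde N=(1+\theta)N,\qquad g(\tilde\gamma)=(1+\theta)g(\gamma).$$

It satisfies $\theta\gamma/4\le\tilde\gamma-\gamma\le4\theta\gamma$.

**PROPOSITION A.9.** *If $\rho=n/N\le\bar\rho$, the Kullback–Leibler divergence between the laws of the ordered sample under $(N,F_\gamma,w_\gamma)$ and $(\tilde N,F_{\tilde\gamma},w_{\tilde\gamma})$ is at most*

$$C\gamma^2\theta^2\,n\rho^4\int u^2\,dP_0.$$

PROOF OF PROPOSITION A.9. Given the ordered times $T_{(i)}$, the observations are independent. The $i$-th has law $P_{o_i}$, where $P_o\propto e^{-ou}P_0$ and $o_i=\gamma T_{(i)}$. The cumulative hazard of $T$ at time $o/\gamma$ is

$$H_\gamma(o)=\frac o\gamma-\log\int e^{-ou}dF_\gamma=\frac o{g(\gamma)}-A(\gamma,o),$$

where

$$A(\gamma,o)=o\int u\,dF_\gamma+\log\int e^{-ou}dF_\gamma.$$

We have $H_\gamma'\ge1/\gamma$, and $0\le A\le o^2/8$ by Hoeffding's lemma.

The function $\partial_\gamma A$ and its first derivative in $o$ vanish at $o=0$. Its second derivative in $o$ is the joint third cumulant of $u$, $u$ and $-u/w_\gamma$ under a tilted law, which is bounded by one. Hence $|\partial_\gamma A|\le o^2/2$.

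The values $H_\gamma(o_i)$ are the first $n$ order statistics of $N$ standard exponential variables. By Rényi's representation, we can realize both models with the same independent standard exponentials $\zeta_j$:

$$H_\gamma(o_i)=\sum_{j\le i}\frac{\zeta_j}{N-j+1},\qquad H_{\tilde\gamma}(\tilde o_i)=\sum_{j\le i}\frac{\zeta_j}{\tilde N-j+1}.$$

With $\bar\zeta=n^{-1}\sum_{j\le n}\zeta_j$, it follows that $o_i\le C\rho\bar\zeta$ and

$$\Big|\frac{H_\gamma(o_i)}{1+\theta}-H_{\tilde\gamma}(\tilde o_i)\Big|\le C\theta\rho^2\bar\zeta.$$

The choice of $\tilde\gamma$ cancels the linear terms, so

$$\Big|H_{\tilde\gamma}(o_i)-\frac{H_\gamma(o_i)}{1+\theta}\Big|=\Big|A(\tilde\gamma,o_i)-\frac{A(\gamma,o_i)}{1+\theta}\Big|\le C\theta o_i^2.$$

Since $H_{\tilde\gamma}'\ge1/(5\gamma)$, we conclude that

$$|o_i-\tilde o_i|\le C\gamma\theta\rho^2(\bar\zeta+\bar\zeta^2).$$

For $o\ge0$, the variance of $u$ under $P_o$ is at most $\int u^2dP_0$. The divergence between $P_o$ and $P_{\tilde o}$ is therefore at most $\frac12(o-\tilde o)^2\int u^2dP_0$. Sum over $i$, take expectations, and use the joint convexity of the divergence. □

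PROOF OF THEOREM 4.1. If two models have divergence at most $\mathcal K$, Pinsker's inequality shows that every test between them errs with probability at least $(1-\sqrt{\mathcal K/2})/2$ under one of them. This exceeds $a$ when $\mathcal K$ is small. We take $N=N_0$ and let $c_1$ be a sufficiently small constant.

(i) Take $u=\mathbf 1\{y>1/2\}$. Fix $\gamma>0$ so small that both models satisfy A1 and A3–A5, which is possible because $B>1$ and $M>12$. Both have $\Gamma_w\ge c$.

Choose $\theta\in[c_1\varepsilon/2,c_1\varepsilon]$ with $\theta N_0$ an integer; this can be done for large $n$, since $\varepsilon N_0\ge\sqrt n$. By Proposition A.9, the divergence is at most $Cc_1^2$. The population sizes have ratio $1+\theta$, and the probabilities $F_\gamma\{Y>1/2\}=1/(2+\gamma)$ differ between the two models by at least $c\theta$. This proves (i).

(ii) In the same pair, the regression functions are constants differing by at least $c\theta$. This gives the term $\varepsilon$.

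The other term follows by the standard argument. Let $\varphi$ be smooth and supported in $[-1/2,1/2]$, with $0\le\varphi\le\varphi(0)=1$. Take $w=1$, so that the sample is i.i.d. Let $X$ be uniform, and let $Y$ be conditionally uniform on each half of $[0,1]$, with

$$\boldsymbol P\{Y>1/2\mid X=x\}=\frac12+c_1b^2\varphi\Big(\frac xb-k+\frac12\Big),\qquad k=1,\dots,\lfloor1/b\rfloor,$$

where $b=(\log n/n)^{1/5}$. These models satisfy A3–A5. Their regression functions are $c_1b^2/2$ apart, and their pairwise divergences are at most $Cc_1^2\log n$. Fano's inequality gives an error of order $b^2$ with probability at least $1/2$. Using the construction that gives the larger term proves (ii).

(iii) Put $b=\varepsilon^{2/5}$, and take

$$u(x,y)=\varphi\Big(\frac{x-1/2}b\Big)\mathbf 1\{y>1/2\},\qquad\gamma=c_1b^2,\qquad\theta=1.$$

The functions $\gamma u$ and $\tilde\gamma u$, and their first two derivatives in $x$, are $O(c_1)$. Thus A1, A3 and A4 hold. The divergence is at most $Cc_1^2b^5n\rho^4\le Cc_1^2$. The two regression functions differ at $x=1/2$ by at least $c\gamma$, which has order $\varepsilon^{4/5}$. Together with (ii), this proves (iii). □
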